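\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fC}{\mathfrak C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-step estimation of a bivariate L\'evy process\\ from unpaired jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
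The second step of the two-step estimator of a L\'evy copula requires knowing
which jumps are simultaneous. We ask what can be estimated without this
knowledge. For a bivariate subordinator with known continuous marginal tail
integrals and infinite activity, every homogeneous L\'evy copula is almost
surely determined by the two unordered lists of jump sizes in a bounded time
interval. Suppose next that jumps above a threshold are recorded in $M$ equal
time windows, unpaired within each window, and let $n$ be the smaller of the two
expected numbers of recorded jumps per window. For a class of smooth, symmetric,
homogeneous one-parameter families, which includes the Clayton and
H\"usler--Reiss L\'evy copulas, we prove that the Fisher information is
$M(J\log n+O(1))$ for large $n$, with an explicit constant $J$ of Whittle type.
As $n\to\infty$, with $M$ fixed or varying arbitrarily, the model is locally
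asymptotically normal. For stable margins with unknown parameters we construct a
two-step estimator which needs no sum over matchings and attains the efficiency
bound for known margins.
\end{abstract}

\section{Introduction}\label{s1}

Esmaeili and Kl\"uppelberg~\cite{EK13} estimate a multivariate subordinator from
its jumps larger than $\eps$ in a time interval $[0,t]$. Their first step fits
each margin to the list of jump sizes of that component. Their second step fits
the L\'evy copula to the joint jumps, which are also the data of the maximum
likelihood method in~\cite{EK11}. The data of the first step are thus two
unordered lists, and the law of each list is free of the dependence parameter
$\delta$. Their joint law is not. How much do the data of the first step already
tell us about $\delta$?

The question also has a practical form. In operational risk all large losses are
registered, but they are dated only by month or quarter, and common shocks are
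not marked. Van Velsen~\cite{vV} introduced the corresponding scheme of $M$ time
windows for compound Poisson processes. Since the likelihood is a sum over all
matchings within a window, he reduces each list to its length and its maximum.
The nonparametric estimators of B\"ucher and Vetter~\cite{BV}, on the other
hand, rest on synchronous high-frequency increments.

For i.i.d.\ pairs the loss of the pairing is known as the broken sample problem;
see DeGroot and Goel~\cite{DG} and Chan and Loh~\cite{CL} for the normal
distribution. Bai and Hsing~\cite{BH} proved that a bivariate law with finite
$\chi^2$-information and maximal correlation below one cannot be consistently
distinguished from the product of its margins. Jiao, Wu and Xu~\cite{JWX} proved
the converse, and Bi, Schmitzer and Stier~\cite{BSS} estimate a parametric
density from many independent broken samples. From \cite{CL,JWX} we take the
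idea of looking for the dependence in the Gaussian fluctuations of the two
empirical measures. We know of no earlier rate or efficiency bound for the
unpaired jumps of a process with infinite activity.

A homogeneous L\'evy copula repeats the same dependence at every scale of jump
sizes. This makes it recoverable from a single pair of lists
(Proposition~\ref{recover}). Our main result says that each unit of logarithmic
scale carries the same, explicit amount of information. Let $e^T$ be the smaller
of the two expected numbers of recorded jumps per window. For known margins, for
the smooth symmetric families of Assumption~\ref{A}, and for $T\ge2$, the Fisher
information in $M$ windows is
\begin{equation}\label{J}
M\big(TJ(\delta)+O(1)\big),\qquad
J(\delta)=\frac1{2\pi}\int_\R
\frac{\big(\partial_\delta\rho_\delta(\omega)\big)^2\big(1+\rho_\delta(\omega)^2\big)}
{\big(1-\rho_\delta(\omega)^2\big)^2}\,d\omega ,
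\end{equation}
where $\rho_\delta$ is a Mellin transform of the L\'evy copula density
(Theorem~\ref{info}). For the Clayton family
\[
\rho_\delta(\omega)=\big|\Gamma\big(1+\tfrac1{2\delta}+\tfrac{i\omega}{\delta}\big)\big|^2
\big/\,\Gamma\big(1+\tfrac1\delta\big).
\]
For unknown stable margins, a two-step estimator attains this bound as
$T\to\infty$ (Theorems~\ref{normal} and~\ref{LAN}).

The hard part is to show that no statistic does better than a quadratic one. The
number of relevant modes grows with $T$, and we need the score at a dependent
model, not at independence. We show that the score differs from a quadratic form
by a variable which is bounded in $L^2$. The tool is an exact way of adding one
jump to one list, by changing partners along a chain of ever smaller jumps
(Lemma~\ref{chain}).

The paper proceeds as follows. Section~\ref{s2} introduces the model and the
observation scheme. The estimator is defined in Section~\ref{s3}, and its
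asymptotic normality is proved in Section~\ref{s4}. Section~\ref{s5} treats the
full likelihood of the unpaired data and establishes efficiency. In
Section~\ref{s6} we compare paired and unpaired observations. The proofs of
three technical lemmas are in the Appendix.

\section{Preliminaries}\label{s2}

\subsubsection*{Homogeneous L\'evy copulas}

Let $\mathbf S=(S_1,S_2)$ be a subordinator with tail integral $\ov\Pi$. We
always assume that the marginal tail integrals $\ov\Pi_k$ are continuous on
$(0,\infty)$ and that $\ov\Pi_k(0+)=\infty$. There is then a unique L\'evy
copula $\fC$ with $\ov\Pi(x,y)=\fC(\ov\Pi_1(x),\ov\Pi_2(y))$; see Kallsen and
Tankov~\cite{KT}, Th.~3.6. It is \emph{homogeneous} if $\fC(au,av)=a\fC(u,v)$
for all $a>0$.

\begin{proposition}\label{recover}
Let $\fC$ be homogeneous and fix $t>0$. Let $\Lambda_k(u)$ be the number of
jumps $x$ of $S_k$ in $[0,t]$ with $t\ov\Pi_k(x)\le u$. Then for all $u,v>0$,
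almost surely,
\[
\fC(u,v)=\lim_{T\to\infty}\frac1T\int_0^T
e^{-s}\big(\Lambda_1(ue^s)-ue^s\big)\big(\Lambda_2(ve^s)-ve^s\big)\,ds .
\]
\end{proposition}

\begin{proof}
Call the integrand $Y(s)$. The two counts are those of the Poisson process of
jumps in sets of measure $ue^s$ and $ve^s$, whose intersection has measure
$e^s\fC(u,v)$. Hence $\E Y(s)=\fC(u,v)$. Joint cumulants of Poisson counts are
measures of intersections, so for $0\le s\le s'$
\[
|\operatorname{Cov}(Y(s),Y(s'))|\le Ce^{-s-s'}(e^{2s}+e^s)\le 2Ce^{s-s'} .
\]
The average therefore has variance $O(1/T)$ and converges a.s.\ along $T=j^2$.
The gaps are negligible, because $j^{-2}\int_{j^2}^{(j+1)^2}|Y(s)|\,ds$ has
second moment $O(j^{-2})$.
\end{proof}

By continuity of $\fC$, the two lists and the margins determine the whole L\'evy
copula a.s. Stable margins $\ov\Pi_k(x)=c_kx^{-\alpha_k}$ need not be known,
since the number of jumps above $\eps$ is a.s.\ equivalent to
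$tc_k\eps^{-\alpha_k}$ as $\eps\to0$.

From now on we work with a parametric family. A dot denotes $\partial_\delta$.

\begin{assumption}\label{A}
For $\delta>0$ the L\'evy copula $\fC_\delta$ has density
$(uv)^{-1/2}g_\delta(\log(u/v))$. Here $g_\delta(w)$ is positive, even in $w$,
infinitely differentiable in $(\delta,w)$, and $\int e^{w/2}g_\delta(w)\,dw=1$.
Moreover, locally uniformly in $\delta$:
\begin{enumerate}
\item[(i)] every partial derivative of $g_\delta(w)$, including $g_\delta$
itself, is $O(e^{-(1/2+a)|w|})$ for some $a>0$;
\item[(ii)] $|\log g_\delta(w)|+|\partial_\delta\log g_\delta(w)|=O(1+w^2)$.
\end{enumerate}
Finally, $\rho_\delta(\omega):=\int e^{i\omega w}g_\delta(w)\,dw$ satisfies
$\dot\rho_\delta(\omega)>0$ for all $\delta$ and $\omega$.
\end{assumption}

The normalization expresses that the density has Lebesgue margins. It gives
$|\rho_\delta|\le\int g_\delta<\int g_\delta(w)\cosh(w/2)\,dw=1$. Hence
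$J(\delta)$ in \eqref{J} is finite, positive and continuous.

\begin{example}
For the Clayton family $\fC_\delta(u,v)=(u^{-\delta}+v^{-\delta})^{-1/\delta}$
we have
\[
g_\delta(w)=(1+\delta)\big(2\cosh(\delta w/2)\big)^{-2-1/\delta},
\]
which satisfies (i) and (ii). The substitution $y=e^{\delta w}$ turns
$\rho_\delta$ into a Beta integral, and the product formula for $\Gamma$ gives
\[
\rho_\delta(\omega)=\frac{|\Gamma(1+\frac1{2\delta}+\frac{i\omega}\delta)|^2}{\Gamma(1+\frac1\delta)}
=\prod_{j=1}^\infty\Big(1+\frac{1/4+\omega^2}{j\delta(j\delta+1)}\Big)^{-1}.
\]
Thus $\dot\rho_\delta>0$. The H\"usler--Reiss family, parameterized as
$g_\delta(w)=(\delta/4\pi)^{1/2}e^{-1/(4\delta)-\delta w^2/4}$, also satisfies
Assumption~\ref{A}, with $\rho_\delta(\omega)=e^{-(1/4+\omega^2)/\delta}$.
\end{example}

\subsubsection*{The observation scheme}

Divide $[0,t]$ into $M\ge1$ windows of equal length. For each window and each
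component we observe the unordered list of jump sizes larger than $\eps$, and
nothing else. For $M=1$ these are the data of Step~1 in~\cite{EK13}.

Assign to a jump $x$ of $S_k$ the \emph{level} $s=\log(t\ov\Pi_k(x)/M)$. Small
jumps have high levels. Put
\[
T_k=\log\big(t\ov\Pi_k(\eps)/M\big),\qquad T=\min(T_1,T_2),\qquad \nu=\sqrt{MT}.
\]
By homogeneity, the pairs of levels $z=(z_1,z_2)$ in one window form a Poisson
process $\eta$ on $\R^2$ with intensity
\[
\mu(ds,dr)=e^{(s+r)/2}g_\delta(s-r)\,ds\,dr ,
\]
and both margins of $\mu$ equal $e^s\,ds$. Let $N_k$ be the projection of $\eta$
on the $k$-th coordinate. For known margins, the data of the window are the
restrictions of $N_k$ to $(-\infty,T_k]$, $k=1,2$. We denote their
$\sigma$-field by $\cD$. The windows are i.i.d.

All limits are taken along an arbitrary sequence of triples $(t,\eps,M)$ with
$T\to\infty$. For stable margins and fixed $t$ and $M$ this means $\eps\to0$,
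and then $T\sim\min(\alpha_1,\alpha_2)\log(1/\eps)$.

\section{Two-step parameter estimation from unpaired jumps}\label{s3}

Define the standardized fluctuations
\[
\xi_k(ds)=e^{-s/2}\big(N_k(ds)-e^s\,ds\big),\qquad k=1,2 .
\]
For a test function $a=(a_1,a_2)$, the variance of $\sum_k\int a_k\,d\xi_k$ is
$\ip a{\Sigma a}$, where $\Sigma$ is the operator on $L^2(\R)^2$ given by
\[
\Sigma a=(a_1+g_\delta*a_2,\ a_2+g_\delta*a_1).
\]
So $\xi$ is second-order stationary in the level. If it were Gaussian, the
approximation of Whittle~\cite{Wh} would suggest the quadratic form with
operator $B_\delta=\Sigma^{-1}\dot\Sigma\Sigma^{-1}$ as a score. This operator
is convolution with a matrix whose entries have the Fourier transforms
\[
\widehat B_{11}=\widehat B_{22}=\frac{-2\rho\dot\rho}{(1-\rho^2)^2},\qquad
\widehat B_{12}=\widehat B_{21}=\frac{\dot\rho(1+\rho^2)}{(1-\rho^2)^2}.
\]
We omit the index $\delta$ where no confusion can arise. The entries and their
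$\delta$-derivatives are even Schwartz functions, locally uniformly in $\delta$.
By Parseval's identity, $\int B_{12}\,\dot g=J(\delta)$.

Fix a smooth increasing function $\chi_0$ which is $0$ on $(-\infty,0]$ and $1$
on $[1,\infty)$. Put $\chi(s)=\chi_0(s)\chi_0(T-s)$ and
\[
b_{\delta,kl}(s,r)=\chi(s)B_{\delta,kl}(s-r)\chi(r).
\]
We identify kernels with integral operators. For a bounded, compactly supported
kernel $\beta$ with $\beta_{kl}(s,r)=\beta_{lk}(r,s)$ let
\[
U[\beta]=\frac12\sum_{k,l=1}^2\iint\beta_{kl}(s,r)\,\xi_k(ds)\,\xi_l(dr),
\]
where the diagonal $s=r$ is left out if $k=l$. Writing $U_m$ for this statistic
in window $m$, we define the estimating function
\begin{equation}\label{Psi}
\Psi(\gamma)=\sum_{m=1}^M\Big(U_m[b_\gamma]-\iint b_{\gamma,12}(s,r)\,g_\gamma(s-r)\,ds\,dr\Big).
\end{equation}

Now let $\ov\Pi_k(x)=c_kx^{-\alpha_k}$ with unknown $c_k>0$ and
$\alpha_k\in(0,1)$. Fix a compact interval $K\subset(0,\infty)$ with the true
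$\delta$ in its interior.

\medskip\noindent{\bf Step 1:} Pool the $n_k$ recorded jumps $x_{ik}$ of
component $k$ over all windows. As in \cite{BB,EK13}, use the marginal maximum
likelihood estimates
\[
\wt\alpha_k=\frac{n_k}{\sum_i\log(x_{ik}/\eps)},\qquad \wt T_k=\log\frac{n_k}M .
\]
The estimated level of a jump $x$ is $\wt T_k-\wt\alpha_k\log(x/\eps)$.

\medskip\noindent{\bf Step 2:} Let $\wt\Psi$ be the function \eqref{Psi},
computed from the estimated levels and with $\wt T=\min(\wt T_1,\wt T_2)$ in
place of $T$. Let $\wt\delta$ be the smallest zero of $\wt\Psi$ in $K$. If there
is none, or if $n_1n_2=0$, put $\wt\delta=\min K$.

\begin{remark}
Only jumps with estimated level at most $\wt T$ enter $\wt\Psi$, and these are
all recorded. The evaluation of $\wt\Psi$ requires a double sum over the jumps
in each window, but no matching.
\end{remark}

\section{Asymptotic properties of the two-step estimate}\label{s4}

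Assumption~\ref{A} is in force for the rest of the paper. In Sections~\ref{s4}
and~\ref{s5} we take $T\ge2$. Constants $C$ and $O$-terms depend only on the
family, on $K$ and on $\chi_0$, unless we say otherwise.

We write $I_1,I_2$ for the Wiener--It\^o integrals with respect to $\eta-\mu$.
They are centred and mutually orthogonal, and
$\E I_m(\kappa)^2=m!\,\|\kappa\|^2_{L^2(\mu^m)}$ for symmetric $\kappa$; see
Last and Penrose~\cite{LP}, Ch.~12.

\subsection{Auxiliary results}

Separating the products of two coordinates of the same point of $\eta$ from all
other products gives
\begin{equation}\label{chaos}
U[\beta]=\tfrac12I_2(\beta^\sharp)+I_1(\beta^\flat)+\iint\beta_{12}(s,r)g(s-r)\,ds\,dr,
\end{equation}
where
\[
\beta^\sharp(z,z')=\sum_{k,l}\beta_{kl}(z_k,z_l')e^{-(z_k+z_l')/2},\qquad
\beta^\flat(z)=\beta_{12}(z_1,z_2)e^{-(z_1+z_2)/2}.
\]
For a function $\kappa$ on $\R^m$, let $[\kappa]$ be the sum of the suprema of
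$|\kappa|$ over the unit cubes of the integer lattice. For a matrix kernel we
also sum over the entries. Finally, put
\[
\psi_\delta(\gamma)=\int B_{\gamma,12}\,(g_\delta-g_\gamma)
=\frac1{2\pi}\int\widehat B_{\gamma,12}\,(\rho_\delta-\rho_\gamma).
\]
Since $\dot\rho>0$, the function $\psi_\delta(\gamma)$ has the sign of
$\delta-\gamma$, and $\psi_\delta'(\delta)=-J(\delta)$.

\begin{lemma}\label{moments}
Let $\delta,\gamma\in K$.
\begin{enumerate}
\item[(a)] If $\beta$ is supported in $[-1,T+1]^2$ and
$|\beta_{kl}(s,r)|\le a(1+|s-r|)^{-2}$, then
\[
|\E U[\beta]|\le CaT,\qquad \Var U[\beta]\le Ca^2T,\qquad \E I_1(\beta^\flat)^2\le Ca^2 .
\]
\item[(b)] $[\Sigma b_\delta\Sigma-\chi\dot\Sigma\chi]\le C$. Moreover,
$\Var U[b_\delta]$ and $\iint b_{\delta,12}(s,r)\dot g(s-r)\,ds\,dr$ are both
equal to $TJ(\delta)+O(1)$.
\item[(c)] $\E_\delta\Psi(\gamma)=M\{T\psi_\delta(\gamma)+O(|\gamma-\delta|)\}$
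and $\E_\delta\Psi'(\gamma)=M\{T\psi'_\delta(\gamma)+O(1)\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{clt}
As $T\to\infty$, $\Delta:=\Psi(\delta)/\nu$ converges in distribution to
$N(0,J(\delta))$.
\end{lemma}

\begin{lemma}\label{plug}
For stable margins, $\|\wt\Psi-\Psi\|_{C^1(K)}=o_P(\nu)$ as $T\to\infty$.
\end{lemma}

\subsection{Consistency and asymptotic normality}

\begin{theorem}\label{normal}
Let the margins be stable with unknown parameters, let Assumption~\ref{A} hold,
and let $\delta$ be an interior point of $K$. As $T\to\infty$, with $M\ge1$
arbitrary,
\[
\sqrt{MT}\,(\wt\delta-\delta)=\frac{\Delta}{J(\delta)}+o_P(1)
\ \stackrel d\longrightarrow\ N\Big(0,\frac1{J(\delta)}\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{moments}(a), the variances of $\Psi(\gamma)$, $\Psi'(\gamma)$ and
$\Psi''(\gamma)$ are at most $C\nu^2$ on $K$. Sobolev's inequality gives
$\|\Psi-\E\Psi\|_{C^1(K)}=O_P(\nu)$. By Lemmas~\ref{moments}(c) and~\ref{plug},
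$\wt\Psi/\nu^2\to\psi_\delta$ in $C^1(K)$, in probability. The only zero of
$\psi_\delta$ is $\delta$, where it changes sign. Hence $\wt\Psi$ has a zero
with probability tending to one, and $\wt\delta$ is consistent. On this event,
for some $\delta^*$ between $\delta$ and $\wt\delta$,
\[
0=\frac{\wt\Psi(\delta)}\nu+\nu(\wt\delta-\delta)\frac{\wt\Psi'(\delta^*)}{\nu^2}
=\Delta+o_P(1)-\nu(\wt\delta-\delta)\big(J(\delta)+o_P(1)\big).
\]
Lemma~\ref{clt} completes the proof.
\end{proof}

\section{The full likelihood of the unpaired jumps}\label{s5}

In this section the margins are known, and need not be stable. The data of one
window are a function of the restriction of $\eta$ to
\[
W=\{z: z_1\le T_1\text{ or }z_2\le T_2\},
\]
a set of finite measure. By Assumption~\ref{A}, the square root of the density
of $\mu$ is continuously differentiable in $\delta$ as an element of $L^2(W)$.
So the Poisson process on $W$ is differentiable in quadratic mean, with score
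$I_1(\sigma1_W)$, where $\sigma(z)=(\dot g/g)(z_1-z_2)$. This differentiability
is inherited by every statistic, and the new score is the conditional
expectation of the old one; see Le Cam and Yang~\cite{LY}. Hence the score of
one window and the Fisher information of all the data are
\[
\dot l=\E\big[I_1(\sigma1_W)\mid\cD\big],\qquad \cI(\delta)=M\,\E\dot l^{\,2}.
\]

\subsection{Auxiliary results}

We identify conditional expectations by testing against generating functionals.
Let $f=(f_1,f_2)$ range over the pairs of measurable functions
$f_k:\R\to(-1,0]$ which vanish on $(T_k,\infty)$, and put
\[
F_f=\prod_{z\in\eta}\big(1+f_1(z_1)\big)\big(1+f_2(z_2)\big),\qquad
\varphi_k(s)=e^{s/2}f_k(s)1_{\{s\ge0\}}.
\]
We allow the points of $\eta$ to carry independent marks. The \emph{symbol} of a
square integrable random variable $G$ is the functional
\[
f\mapsto \E[GF_f]\big/\E F_f .
\]
It is a restriction of the transform that underlies Poisson white noise
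calculus; cf.\ Ito and Kubo~\cite{IK}. We need three facts.
\begin{enumerate}
\item[(S1)] Variables with the same symbol have the same conditional expectation
given $\cD$. Indeed, the $F_f$ are bounded, form a multiplicative class and
generate $\cD$.
\item[(S2)] If variables depend on disjoint, hence independent, parts of the
marked process, then the symbol of their product is the product of their
symbols. This holds because $F_f$ factorizes over these parts.
\item[(S3)] $I_m(\kappa)$ has symbol $\int\kappa\,\zeta^{\otimes m}\,d\mu^m$,
where $\zeta(z)=f_1(z_1)+f_2(z_2)+f_1(z_1)f_2(z_2)$. This follows from the chaos
expansion (\cite{LP}, Ch.~18), since adding a point $z$ multiplies $F_f$ by
$1+\zeta(z)$.
\end{enumerate}

A term linear in $f_1$ corresponds to adding a jump to the first list alone. The
model has no such jumps, but they can be imitated. The new jump takes over the
partner of a smaller jump, the smaller jump does the same, and so on until the
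threshold is passed. The next lemma shows that the cost does not depend on the
length of this chain.

Give each point of $\eta$ one of four colours, independently and uniformly, and
write $A_i=[i,i+1)$.

\begin{lemma}\label{chain}
For each colour, each $k\in\{1,2\}$ and each integer $i\ge0$ there is a linear
map $a\mapsto G(a)$ on $L^2(A_i)$ with the following properties. The variable
$G(a)$ depends only on the marked points of that colour, it has symbol
$\int a\varphi_k\,ds$, and $\|G(a)\|_2\le C\|a\|_{L^2}$. The constant does not
depend on $i$, $T_1$ or $T_2$.
\end{lemma}

\begin{proof}
By symmetry let $k=1$. Fix an integer $L>\max(T_1,T_2)$. For $i\ge L$ take
$G=0$.

For $0\le i\le j\le L$, let $\lambda_{ij}$ be the infimum of the density of
$\mu/4$ on $A_i\times A_j$, and put $\lambda_j=\lambda_{jj}$. By
Assumption~\ref{A}(ii),
\begin{equation}\label{lam}
\lambda_{ij}=e^i\lambda_{0,j-i}\ge\exp\big(i-C(1+(j-i)^2)\big).
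\end{equation}
By thinning the points of the given colour we obtain independent Poisson
processes $\eta_{ij}$ with constant intensity $\lambda_{ij}$ on $A_i\times A_j$.
Let $Z_j$ be the number of points of $\eta_{jj}$, and put
\[
P_j=\int_{A_j}(1+f_1),\qquad Q_j=\int_{A_j}(1+f_2),\qquad E_j=e^{-\lambda_jP_jQ_j}.
\]
Note that $P_j,Q_j>0$ and $P_L=Q_L=1$. We use three building blocks, where
$a\in L^2(A_i)$ and $i<j$:
\[
\begin{array}{l|l|l}
\text{variable}&\text{symbol}&\text{second moment}\\\hline
V_{ij}(a)=\lambda_{ij}^{-1}\sum_{z\in\eta_{ij}}a(z_1)&Q_j\int a(1+f_1)&(\int a)^2+\|a\|^2/\lambda_{ij}\\[2pt]
1_{\{Z_j=0\}}&E_j&e^{-\lambda_j}\\[2pt]
R_j=\lambda_j/(Z_j+1)&(1-E_j)/(P_jQ_j)&\le1+3/\lambda_j
\end{array}
\]
The first symbol is given by Mecke's formula. The other two follow because,
given $Z_j$, the factor of $F_f$ belonging to $\eta_{jj}$ has mean
$(P_jQ_j)^{Z_j}$. The last bound follows from
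\[
\frac1{(z+1)^2}\le\frac1{(z+1)(z+2)}+\frac3{(z+1)(z+2)(z+3)} .
\]

Redefine $R_L=1$ and put $H_L=1$. For $i=L-1,\dots,0$ define recursively
\[
H_i(a)=\sum_{j=i+1}^LV_{ij}(a)\,1_{\{Z_l=0\text{ for }i<l<j\}}\,R_jH_j,
\qquad H_i=H_i(1_{A_i}).
\]
The variable $H_j$ depends only on those $\eta_{pq}$ with $p\ge j$ and
$(p,q)\ne(j,j)$. So the factors in each summand are independent. Suppose that
$H_j$ has symbol $P_j$ for all $j>i$. By (S2), the symbol of $H_i(a)$ is
\[
\int a(1+f_1)\cdot\Big(\sum_{j=i+1}^{L-1}(1-E_j)\prod_{i<l<j}E_l+\prod_{i<l<L}E_l\Big)
=\int a(1+f_1).
\]
In particular $H_i$ has symbol $P_i$, so this holds for all $i$ by induction.
Taking $f=0$ gives $\E H_i=1$.

It remains to bound the norms. Let $h_i=\|H_i\|_2$ and
$\theta_{ij}=\exp(-\frac12\sum_{i<l<j}\lambda_l)$. Then
\[
h_i\le\sum_{j=i+1}^L(1+1/\lambda_{ij})^{1/2}\,\theta_{ij}\,(1+3/\lambda_j)^{1/2}\,h_j .
\]
By \eqref{lam}, the coefficient of $h_{i+1}$ is at most $1+Ce^{-i}$. For
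$j\ge i+2$ the coefficient of $h_j$ is at most $C\exp(Cj^2-e^j/C)$, and these
bounds have a sum of at most $Ce^{-i}$. Hence
$h_i\le\prod_{l\ge i}(1+Ce^{-l})$, and so $\Var H_i\le Ce^{-i}$. If $\int a=0$,
the same estimates give
\[
\|H_i(a)\|_2\le C\|a\|\sum_{j>i}\lambda_{ij}^{-1/2}\theta_{ij}\le Ce^{-i/2}\|a\| .
\]
Split a general $a$ into a constant and a function with integral zero. It
follows that $H_i(a)-\int a$, whose symbol is $\int af_1$, has norm at most
$Ce^{-i/2}\|a\|$. Applying this to $e^{s/2}a(s)$ gives $G(a)$.
\end{proof}

\begin{corollary}\label{tensor}
Let $1\le m\le4$, let $k_1,\dots,k_m\in\{1,2\}$, and let $\kappa$ be a
measurable function on $[0,\infty)^m$ with $[\kappa]<\infty$. Then
\begin{equation}\label{mono}
\int\kappa(s_1,\dots,s_m)\,\varphi_{k_1}(s_1)\cdots\varphi_{k_m}(s_m)\,ds_1\cdots ds_m
\end{equation}
is the symbol of a variable with $L^2$-norm at most $C[\kappa]$.
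\end{corollary}

\begin{proof}
On a cube $A_{i_1}\times\dots\times A_{i_m}$ take the tensor product of the maps
of Lemma~\ref{chain}, using a different colour for each factor. The colours are
independent, so this is a Hilbert space tensor product of bounded operators and
has norm at most $C^m$. By (S2) it yields the required symbol for product
kernels, and then for all $L^2$-kernels by linearity and continuity. Now sum
over the cubes.
\end{proof}

\subsection{Fisher information and efficiency}

We can now prove the main result.

\begin{theorem}\label{info}
Let the margins be known and let Assumption~\ref{A} hold. For every compact
interval $K\subset(0,\infty)$ there is a constant $C$ such that, for all
$\delta\in K$, $M\ge1$ and $T_1,T_2\ge2$,
\[
\big\|\dot l-\big(U[b_\delta]-\E U[b_\delta]\big)\big\|_2\le C
\qquad\text{and}\qquad
\big|\cI(\delta)-MTJ(\delta)\big|\le CM .
\]
\end{theorem}

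\begin{proof}
Write $b=b_\delta$ and $\ov U=U[b]-\E U[b]$. This variable is $\cD$-measurable,
so by \eqref{chaos}
\[
\dot l-\ov U=\E\big[I_1(\sigma1_W)-\tfrac12I_2(b^\sharp)-I_1(b^\flat)\mid\cD\big].
\]

We first remove the negative levels. Let $O=[0,\infty)^2$. For $s\ge0$ put
\[
q(s)=e^{-s/2}\int_{-\infty}^0e^{r/2}g(s-r)\,dr\le Ce^{-s}.
\]
Each margin of the restriction of $\mu$ to $O^c$ has density $e^sq(s)$ on
$[0,\infty)$. Therefore
\[
\int_{O^c\times\R^2}(b^\sharp)^2\,d\mu^2\le C\sum_{k,l}\int_0^\infty q(s)\int b_{kl}(s,r)^2\,dr\,ds\le C .
\]
Also $\int_{O^c}\sigma^2\,d\mu=\int e^{|w|/2}(\dot g^2/g)(w)\,dw\le C$, and
$\|I_1(b^\flat)\|_2\le C$ by Lemma~\ref{moments}(a). So it suffices to bound the
conditional expectation of $G_1-G_2$, where
\[
G_1=I_1(\sigma1_{W\cap O}),\qquad G_2=\tfrac12I_2(b^\sharp1_{O\times O}).
\]
Call a functional of $f$ \emph{negligible} if it is a sum of a bounded number of
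terms \eqref{mono} with $m\le4$ and $[\kappa]\le C$. By (S1) and
Corollary~\ref{tensor}, it is enough to show that the symbols of $G_1$ and $G_2$
differ by a negligible functional.

By (S3), and since $\zeta=0$ outside $W$, the symbol of $G_1$ is
\[
\ip{\varphi_1}{\dot g*\varphi_2}
+\int_0^\infty(\varphi_1+\varphi_2)(s)\int_0^\infty e^{r/2}\dot g(s-r)\,dr\,ds .
\]
The margins of $\mu$ do not depend on $\delta$, so
$\int_\R e^{r/2}\dot g(s-r)\,dr=0$. The inner integral above is therefore
$O(e^{-s/2})$, and the second term is negligible.

The symbol of $G_2$ is $\frac12\ip y{by}$, where for $s\ge0$
\begin{align*}
y_1(s)&=\int_0^\infty\zeta(s,r)\,e^{r/2}g(s-r)\,dr=(\Sigma\varphi)_1(s)+v_1(s),\\
v_1(s)&=\varphi_1(s)\big(e^{-s/2}(g*\varphi_2)(s)-q(s)\big),
\end{align*}
and $y_2,v_2$ are obtained by exchanging the indices. Thus
\[
\tfrac12\ip y{by}=\tfrac12\ip\varphi{\Sigma b\Sigma\varphi}+\ip v{b\Sigma\varphi}+\tfrac12\ip v{bv}.
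\]
The last two terms expand into expressions \eqref{mono} with $2\le m\le4$. After
ordering the variables suitably, each kernel is bounded by
\[
Ce^{-s_1/2}\prod_{i=2}^m\big(1+|s_i-s_{j(i)}|\big)^{-2}\qquad\text{with }j(i)<i .
\]
So these terms are negligible. By Lemma~\ref{moments}(b), the first term equals
\[
\tfrac12\ip\varphi{\chi\dot\Sigma\chi\varphi}=\ip{\chi\varphi_1}{\dot g*(\chi\varphi_2)}
\]
up to a negligible one.

What remains of the difference of the two symbols has kernel
$\dot g(s-r)(1-\chi(s)\chi(r))$. Since $\varphi_k$ vanishes outside $[0,T_k]$,
we may restrict this kernel to $0\le\min(s,r)\le T$. There it is zero unless the
interval between $s$ and $r$ meets $[0,1]\cup[T-1,T]$. By the decay of $\dot g$,
this term is negligible too. This proves the first assertion.

For the second, orthogonality of $I_1$ and $I_2$ gives
\[
\E[\dot l\,\ov U]=\E[I_1(\sigma1_W)\ov U]=\int\sigma b^\flat\,d\mu=\iint b_{12}(s,r)\dot g(s-r)\,ds\,dr .
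\]
By Lemma~\ref{moments}(b),
\[
\E\dot l^{\,2}=2\E[\dot l\,\ov U]-\E\ov U^2+\E(\dot l-\ov U)^2=TJ(\delta)+O(1).\qedhere
\]
\end{proof}

Let $\mathbb P_\delta$ denote the law of the data from all $M$ windows.

\begin{theorem}\label{LAN}
Let the margins be known and let Assumption~\ref{A} hold. As $T\to\infty$, with
$M\ge1$ arbitrary, we have for every $h\in\R$, under $\mathbb P_\delta$,
\[
\log\frac{d\mathbb P_{\delta+h/\sqrt{MT}}}{d\mathbb P_\delta}
=h\Delta-\frac{h^2}2J(\delta)+o_P(1),\qquad
\Delta\stackrel d\longrightarrow N(0,J(\delta)).
\]
In particular, for stable margins the estimator of Theorem~\ref{normal} is
asymptotically efficient, even compared with estimators that use the true
margins.
\end{theorem}

\begin{proof}
Put $J=J(\delta)$ and $\delta_h=\delta+h/\nu$, and let $\dot l_h$ be the score
of all $M$ windows at $\delta_h$. The following estimates are under
$\mathbb P_{\delta_h}$ and are uniform for bounded $h$.

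The windows are independent, so Theorem~\ref{info} gives
$\|\dot l_h-\Psi(\delta_h)\|_2\le C\sqrt M=o(\nu)$. By
Lemma~\ref{moments}(a) and (c), the difference $\Psi(\delta)-\Psi(\delta_h)$ has
bounded variance and mean $\nu(hJ+o(1))$. Hence
\begin{equation}\label{scoreh}
\big\|\dot l_h/\nu-\Delta+hJ\big\|_{L^2(\mathbb P_{\delta_h})}\to0 .
\end{equation}

The laws are mutually equivalent, as the intensities on $W$ are finite and
equivalent. Let $p_h=d\mathbb P_{\delta_h}/d\mathbb P_\delta$, fix $R>0$, and
consider
\[
Y_h=1_{\{|\Delta|\le R\}}\sqrt{p_h}\,\exp\big(-h\Delta/2+h^2J/4\big).
\]
By differentiability in quadratic mean, $h\mapsto Y_h$ is differentiable in
$L^2(\mathbb P_\delta)$, with derivative $\frac12Y_h(\dot l_h/\nu-\Delta+hJ)$.
By \eqref{scoreh}, its norm tends to zero uniformly for bounded $h$. So
$Y_h-Y_0\to0$ in $L^2(\mathbb P_\delta)$, where $Y_0=1_{\{|\Delta|\le R\}}$.
Since $\Delta$ is tight by Lemma~\ref{clt} and $R$ is arbitrary, the expansion
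follows.

By Theorem~\ref{normal} and Le Cam's third lemma,
$\nu(\wt\delta-\delta_h)$ converges in distribution to $N(0,1/J)$ under
$\mathbb P_{\delta_h}$, for every $h$. Thus $\wt\delta$ is regular. By the
convolution theorem (\cite{VW}, Th.~3.11.2), the limit law of every regular
estimator is the convolution of $N(0,1/J)$ with some probability measure.
\end{proof}

\section{Comparison of observation schemes}\label{s6}

We conclude by determining the order of the information for every width of the
windows, including windows with few jumps.

\begin{corollary}\label{range}
Let the margins be known with $\ov\Pi_1(\eps)=\ov\Pi_2(\eps)=\lambda>0$, and let
Assumption~\ref{A} hold. There is a constant $C$ such that, for all
$\delta\in K$ and all $\lambda$, $t$ and $M$,
\[
C^{-1}M\log\Big(1+\frac{\lambda t}M\Big)\le\cI(\delta)\le CM\log\Big(1+\frac{\lambda t}M\Big).
\]
\end{corollary}

\begin{proof}
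Let $n=\lambda t/M=e^T$. For $n$ above some constant $n_0$ apply
Theorem~\ref{info}. Let $n\le n_0$. Then
$\E\dot l^{\,2}\le\int_W\sigma^2\,d\mu\le Cn$. For the lower bound, consider the
product of the two centred list lengths in one window. It has mean
$n\fC_\delta(1,1)$ and second moment at most $n+3n^2$. Moreover,
\[
\partial_\delta\fC_\delta(1,1)=\int e^{-|w|/2}\dot g(w)\,dw
=\frac1{2\pi}\int\frac{\dot\rho(\omega)}{1/4+\omega^2}\,d\omega>0 .
\]
The Cram\'er--Rao inequality gives $\E\dot l^{\,2}\ge n/C$.
\end{proof}

With exact jump times, as in~\cite{EK13}, the information is of order
$\lambda t$. Indeed, it is at most $M\int_W\sigma^2d\mu\le C\lambda t$, and at
least the information for any $M$. So, for equal marginal intensities and
$\lambda t\ge2$, we obtain the following orders.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Knowledge of the jump times & Order of the information\\\hline
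exact & $\lambda t$\\
window only, $M$ windows & $M\log(1+\lambda t/M)$\\
none & $\log(\lambda t)$\\\hline
\end{tabular}
\end{center}

The order of the paired information is retained exactly when the expected number
of recorded jumps per window stays bounded. Beyond that point, a lower threshold
keeps adding information, but only logarithmically. In the simulation design
of~\cite{EK13} with $\eps=10^{-5}$, one has $\lambda t\approx316$, and so
$T\approx5.8$ for $M=1$. Precise estimation from unpaired jumps will therefore
in practice require many windows. We have not studied the finite-sample
behaviour of $\wt\delta$, and its efficiency is asserted only as $T\to\infty$.

\begin{thebibliography}{99}

\bibitem{BH} Z.~Bai and T.~Hsing. The broken sample problem.
{\em Probab. Theory Related Fields}, 131:528--552, 2005.

\bibitem{BB} I.V. Basawa and P.J. Brockwell. Inference for gamma and stable
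processes. {\em Biometrika}, 65:129--133, 1978.

\bibitem{Be} K.N. Berk. A central limit theorem for $m$-dependent random
variables with unbounded $m$. {\em Ann. Probab.}, 1:352--354, 1973.

\bibitem{BSS} H.~Bi, B.~Schmitzer and T.D. Stier. Density estimation from
batched broken random samples. arXiv:2602.09833, 2026.

\bibitem{BV} A.~B\"ucher and M.~Vetter. Nonparametric inference on L\'evy
measures and copulas. {\em Ann. Statist.}, 41:1485--1515, 2013.

\bibitem{CL} H.-P. Chan and W.-L. Loh. A file linkage problem of DeGroot and
Goel revisited. {\em Statist. Sinica}, 11:1031--1045, 2001.

\bibitem{DG} M.H. DeGroot and P.K. Goel. Estimation of the correlation
coefficient from a broken random sample. {\em Ann. Statist.}, 8:264--278, 1980.

\bibitem{EK11} H.~Esmaeili and C.~Kl\"uppelberg. Parametric estimation of a
bivariate stable L\'evy process. {\em J. Multivariate Anal.}, 102:918--930, 2011.

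\bibitem{EK13} H.~Esmaeili and C.~Kl\"uppelberg. Two-step estimation of a
multivariate L\'evy process. arXiv:1306.1725, 2013.

\bibitem{IK} Y.~Ito and I.~Kubo. Calculus on Gaussian and Poisson white noises.
{\em Nagoya Math. J.}, 111:41--84, 1988.

\bibitem{JWX} S.~Jiao, Y.~Wu and J.~Xu. The broken sample problem revisited:
Proof of a conjecture by Bai-Hsing and high-dimensional extensions.
arXiv:2503.14619, 2025.

\bibitem{KT} J.~Kallsen and P.~Tankov. Characterization of dependence of
multidimensional L\'evy processes using L\'evy copulas.
{\em J. Multivariate Anal.}, 97:1551--1572, 2006.

\bibitem{LP} G.~Last and M.~Penrose. {\em Lectures on the Poisson Process.}
Cambridge University Press, Cambridge, 2017.

\bibitem{LY} L.~Le Cam and G.L. Yang. On the preservation of local asymptotic
normality under information loss. {\em Ann. Statist.}, 16:483--520, 1988.

\bibitem{VW} A.W. van der Vaart and J.A. Wellner. {\em Weak Convergence and
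Empirical Processes.} Springer, New York, 1996.

\bibitem{vV} J.L. van Velsen. Parameter estimation of a L\'evy copula of a
discretely observed bivariate compound Poisson process with an application to
operational risk modelling. arXiv:1212.0092, 2012.

\bibitem{Wh} P.~Whittle. The analysis of multiple stationary time series.
{\em J. Roy. Statist. Soc. B}, 15:125--139, 1953.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{moments}]
(a) The function $z\mapsto\sum_ka_k(z_k)e^{-z_k/2}$ has squared $L^2(\mu)$-norm
$\ip a{\Sigma a}$. Hence \eqref{chaos} gives
\begin{equation}\label{var}
\Var U[\beta]=\tfrac12\ip\beta{\Sigma\beta\Sigma}_{\rm HS}
+\iint\beta_{12}(s,r)^2e^{-(s+r)/2}g(s-r)\,ds\,dr ,
\end{equation}
with the Hilbert--Schmidt inner product. Since $\|\Sigma\|\le2$, the first term
is at most $Ca^2T$. The second term equals $\E I_1(\beta^\flat)^2$ and is at
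most $Ca^2$. The bound on the mean is immediate from \eqref{chaos}.

(b) From $b=\chi B\chi$ and $\Sigma B\Sigma=\dot\Sigma$ we obtain
\[
\Sigma b\Sigma-\chi\dot\Sigma\chi
=(\Sigma\chi-\chi\Sigma)B\chi\Sigma-\chi\Sigma B(\Sigma\chi-\chi\Sigma).
\]
The non-zero entries of $\Sigma\chi-\chi\Sigma$ have kernel
$g(s-r)(\chi(r)-\chi(s))$. This vanishes unless the interval between $s$ and $r$
meets $[0,1]\cup[T-1,T]$, so $[\Sigma\chi-\chi\Sigma]\le C$. Multiplication by
$\chi$ does not increase $[\,\cdot\,]$, and convolution in one variable with an
integrable function $u$ increases it at most by the factor $2\|u\|_1$. This
proves the first claim.

As $b$ is bounded, \eqref{var} now gives
\[
\Var U[b]=\iint\chi(s)^2\chi(r)^2\,(B_{12}\dot g)(s-r)\,ds\,dr+O(1).
\]
For $p=1,2$ we have
\begin{equation}\label{taper}
\Big|\int\chi(s)^p\chi(s-w)^p\,ds-T\Big|\le2+|w| .
\end{equation}
Together with $\int B_{12}\dot g=J(\delta)$, this proves the other two claims.

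(c) By \eqref{chaos},
$\E_\delta\Psi(\gamma)=M\iint b_{\gamma,12}(s,r)(g_\delta-g_\gamma)(s-r)\,ds\,dr$.
Apply \eqref{taper} to this expression and to its derivative in $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{clt}]
By Lemma~\ref{moments}, $\Var\Delta\to J(\delta)$, and the terms $I_1(b^\flat)$
contribute $O(1/T)$ to this variance. Fix $L\in\mathbb N$ and restrict
$b^\sharp$ to the set
\[
|z_1-z_2|\le L,\qquad |z_1'-z_2'|\le L,\qquad |z_1-z_1'|\le3L .
\]
If only the third condition fails, then $|z_k-z_l'|>L$ for all $k,l$. So the
discarded part has squared $L^2(\mu^2)$-norm at most
\[
CT\int_{|w|>L}\Big(e^{w/2}g(w)+\sum_{k,l}B_{kl}(w)^2\Big)dw .
\]
Its contribution to $\Delta$ therefore tends to zero in $L^2$ as $L\to\infty$,
uniformly in $T$ and $M$.

Split the restricted kernel according to the integer part $j$ of
$\min(z_1,z_1')$, where $-L\le j\le T+L$. The $j$-th piece is bounded by
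$C_Le^{-j}$ and is supported in $A\times A$ for a set $A$ with
$\mu(A)\le C_Le^j$. By the moment formula for Wiener--It\^o integrals
(\cite{LP}, Ch.~12), the fourth moment of its double integral is a finite sum of
integrals of four factors over at most four variables. It is thus bounded by a
constant depending on $L$. Pieces are independent if they belong to different
windows, or if their indices differ by more than $3L+1$.

We have obtained a centred $(3L+1)$-dependent array with a number of terms of
order $MT$ and with bounded fourth moments. Its sum divided by $\nu$ is
asymptotically normal along every subsequence on which the variance has a
positive limit; see Berk~\cite{Be}. Letting $L\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{plug}]
The count $n_k$ is Poisson distributed with mean $Me^{T_k}$. Given $n_k$, the
variables $\alpha_k\log(x_{ik}/\eps)$ are i.i.d.\ standard exponential. Hence
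$\wt T_k-T_k$ and $\wt\alpha_k/\alpha_k-1$ are $O_P((Me^{T_k})^{-1/2})$. A jump
with level $s$ has estimated level
\[
s+(\wt T_k-T_k)-(\wt\alpha_k/\alpha_k-1)(T_k-s).
\]
For $\tau\in\R^5$ put
\[
d_k(s)=(Me^{T_k})^{-1/2}\big(\tau_k+\tau_{k+2}(T_k-s)\big),\qquad
T_\tau=T+(Me^T)^{-1/2}\tau_5 .
\]
Let $\Psi_\tau$ be the function \eqref{Psi}, computed from the levels $s+d_k(s)$
and with $T_\tau$ in place of $T$. Then $\wt\Psi=\Psi_{\wt\tau}$ for some
$\wt\tau=O_P(1)$. It suffices to bound $\Psi_\tau-\Psi$ uniformly over
$\tau\in[-R,R]^5$. Constants may now depend on $R$, and $T$ is large.

Let $a=T(Me^T)^{-1/2}$. On $[-1,T+1]$ we have $|d_k|\le Ca$, and $a\to0$. Under
the change of variables $s\mapsto s+d_k(s)$, the perturbed fluctuation measure
pulls back to
\[
e^{-d_k(s)/2}\big(\xi_k(ds)+D_k(s)\,ds\big),\qquad
D_k(s)=e^{s/2}\big(1-(1+d_k')e^{d_k(s)}\big).
\]
Let $b^\tau_\gamma$ be the kernel $b_\gamma$ with $T_\tau$ in place of $T$, and
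put
\[
\beta_{kl}(s,r)=b^\tau_{\gamma,kl}\big(s+d_k(s),\,r+d_l(r)\big)\,e^{-(d_k(s)+d_l(r))/2}.
\]
This kernel is supported in $[-1,T+1]^2$. With $\xi^{(m)}$ denoting the
fluctuations in window $m$,
\begin{align*}
\Psi_\tau(\gamma)-\Psi(\gamma)
={}&\sum_{m=1}^MU_m[\beta-b_\gamma]+\sum_{m=1}^M\ip{\beta D}{\xi^{(m)}}+\frac M2\ip D{\beta D}\\
&-M\iint(b^\tau_{\gamma,12}-b_{\gamma,12})(s,r)\,g_\gamma(s-r)\,ds\,dr .
\end{align*}
For $s,r\in[-1,T+1]$ we have
\begin{align*}
|(\beta-b_\gamma)_{kl}(s,r)|+|(b_\gamma^\tau-b_\gamma)_{kl}(s,r)|&\le Ca(1+|s-r|)^{-2},\\
|D_k(s)|&\le CM^{-1/2}(1+|T_k-s|)\,e^{-(T_k-s)/2}.
\end{align*}
In particular $\|D\|_{L^2[-1,T+1]}\le CM^{-1/2}$, and $\beta$ has bounded
operator norm. The same bounds hold for the partial derivatives in
$(\tau,\gamma)$ of any fixed order.

By Lemma~\ref{moments}(a), the first and the last term have $L^2$-norm at most
$CMTa$. The second term is centred with variance at most $CM\|D\|^2\le C$, and
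the third is bounded by $C$. So every partial derivative of
$\Psi_\tau(\gamma)-\Psi(\gamma)$ of order at most five has $L^2$-norm at most
\[
C(1+MTa)=C\big(1+\nu\,T^{3/2}e^{-T/2}\big)=o(\nu).
\]
The Sobolev embedding of $H^5$ into $C^1$ on the six-dimensional box
$[-R,R]^5\times K$ completes the proof.
\end{proof}

\end{document}
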